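# BLIND IDENTIFICATION WITHOUT CROSS-STATISTICS: O(n + r log n) MARGINALS SUFFICE FOR NON-GAUSSIAN SOURCES WITH ALL MOMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An array of $r$ sensors receives a linear mixture of at most $n$ independent sources in Gaussian noise of unknown covariance. Only the marginal laws of $m$ fixed linear combinations of the sensors are available. All sources are assumed non-Gaussian, with finite moments of every order. We prove that $O(n+r\log n)$ generic combinations determine the mixing matrix up to column order and scale, and that this order is optimal. One set of combinations serves for all mixing matrices and all such source laws, real or complex. For matrices with linearly independent columns, $16r$ real or $30r$ complex combinations suffice, although a covariance matrix alone requires of order $r^2$. The saving comes from combining cumulant orders. In the real case it disappears if only a fixed number of moments is assumed finite.

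## 1. INTRODUCTION

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, and let $r,n\ge2$. A *mixture* is a random vector

$$z=\sum_i a_ix_i+g\in\mathbb K^r \tag{1}$$

with at most $n$ terms in the sum. The columns $a_i$ are non-zero and pairwise non-proportional. The sources $x_i$ are independent and non-Gaussian, with finite moments of every order. The noise $g$ is Gaussian, possibly zero, and independent of the sources. The joint law of $z$ determines the column directions [2, 3, 4].

Zarzoso and Nandi [1] solve the two-source problem in closed form by means of centroids, which are linear combinations of cumulants of one order. They handle real and complex mixtures together, and they propose combining centroids of different orders. As Section 2 explains, their real centroids can be measured on a single steered output. This suggests two questions. How many scalar outputs, never observed jointly, does blind identification need? How much does the combination of orders save? Both arise for an array with one receiver behind a switched combiner.

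A *beam* is a non-zero row vector $w$, and its *marginal* is the law of $wz$. Beams $w_1,\dots,w_m$ *identify* a class of mixtures if any two members with the same $m$ marginals have the same column directions. Our results on the number of generic beams required are as follows.

| Class of mixtures | Beams required |
|---|---|
| All mixtures (1) | $\Theta(n+r\log n)$ |
| $n\ge r$, any $r$ or fewer columns independent | $\Theta(n)$ |
| $n=r$, independent columns | at most $16r$ (real) or $30r$ (complex); at least $4r-3$ if $r\ge4$ |
| Real, with only finitely many moments assumed | at least $n(r-1)$ |

Earlier results on projections address other classes. One random projection distinguishes two moment-determinate laws that are fixed in advance [5], whereas here both laws may depend on the beams. Finite sets of projections are known to determine Gaussian mixtures [6], low-rank measures in given coordinates [7] and planar point sets [8]. For model (1), the dimension count used in phase retrieval and invariant theory [9, 10] gives $O(nr)$ beams. Compressive independent component analysis [11] likewise uses a quadratic number of fourth-order measurements. We know of no earlier bound below order $nr$ for this problem.

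The following notation is used throughout. Put $\nu=\dim_{\mathbb R}\mathbb K$. The beams are *generic* if their $\nu rm$ real coordinates are algebraically independent over $\mathbb Q$. Beams drawn from a joint density are generic almost surely. The transcendence degree of a family of vectors is that of their real coordinates.

An *order* is a pair $\beta=(a,b)$ of non-negative integers with $|\beta|=a+b\ge3$, where $b=0$ in the real case. We write $t^\beta=t^a(t^*)^b$, and $\kappa_\beta(x)$ for the cumulant with $a$ arguments $x$ and $b$ arguments $x^*$.

## 2. SOLUTIONS AT A FIXED CUMULANT ORDER

By multilinearity and independence,

$$\kappa_\beta(wz)=\sum_i\kappa_\beta(x_i)\,(wa_i)^\beta. \tag{2}$$

For two real sensors, the fourth-order centroids $\xi_4,\xi_2$ and the kurtosis sum $\gamma$ of [1] satisfy

$$8\,\kappa_4(z_1\cos t+z_2\sin t)=3\gamma+4\,\mathrm{Re}(\xi_2e^{-2jt})+\mathrm{Re}(\xi_4e^{-4jt}), \tag{3}$$

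where $j=\sqrt{-1}$. Five marginals therefore supply all three quantities.

This approach becomes expensive as the array grows. In the real case, $B$ orders on $m$ beams give $mB$ numbers, which depend continuously on the $n(r-1)$ parameters of the column directions. By invariance of domain, identification requires

$$mB\ge n(r-1), \tag{4}$$

even when the source laws are known. Fewer beams must therefore be paid for with more orders. Each order brings new unknown source cumulants, however, and a source may have zero cumulants at most orders. The next section shows that the saving is nevertheless achieved for every mixture.

## 3. A GENERAL THEORY BASED ON ALL CUMULANT ORDERS

The beams are generic throughout this section.

### 3.1. Hidden Configurations

A *configuration* is a finite non-empty set $U\subset\mathbb K^r$ of non-zero, pairwise non-proportional vectors. It is *hidden from* $J\subset\{1,\dots,m\}$ if the rows of

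$$\big[(w_kp)^\beta\big]_{p\in U,\;k\in J} \tag{5}$$

are linearly dependent for infinitely many orders $\beta$. It is *minimally hidden* if, in addition, no non-empty proper subset is hidden from $J$. Rescaling the vectors affects neither notion.

**Lemma 1.** *Suppose two mixtures have the same $m$ marginals but different sets of column directions. Then a configuration representing the union of these sets is hidden from $\{1,\dots,m\}$.*

*Proof.* Subtracting the two versions of (2) gives a linear relation among the rows of (5) at every order. Some direction occurs in only one mixture. Its coefficient is non-zero at infinitely many orders, because a variable with all moments and only finitely many non-zero cumulants is Gaussian. This is Marcinkiewicz's theorem [12], applied to each real projection in the complex case. ∎

It thus suffices to bound the number of beams from which a configuration can be hidden. We use the unit equation theorem [13]: if $\Gamma$ is a finitely generated subgroup of $\mathbb C^\times$, then $y_1+\dots+y_s=1$ has only finitely many solutions in $\Gamma^s$ with no vanishing subsum.

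**Lemma 2.** *Let $U$ be minimally hidden from $J$, and put $u=|U|$. Then $J$ splits into $J_0$ and $J_1$ with $|J_0|=u-1$. For each $k\in J_1$, the set $\{p\in U:w_kp\neq0\}$ splits into cells with the following properties.*

*(a) For infinitely many $\beta$ there are non-zero scalars $c_p$, $p\in U$, such that*

$$\sum_{p\in C}c_p(w_kp)^\beta=0\quad\text{for every }k\in J_1\text{ and every cell }C\text{ of }k. \tag{6}$$

*(b) If $p,p'$ share a cell of $k$, then $|w_kp|^2/|w_kp'|^2$ lies in the field generated by the numbers $|w_lp''|^2$, with $l\in J_0$ and $p''\in U$. This holds for every scaling of the vectors of $U$.*

*Proof.* For infinitely many $\beta$, the rows of (5) are dependent while any $u-1$ of them are independent. For infinitely many of these orders, one fixed set $J_0$ of $u-1$ columns has rank $u-1$. The signed maximal minors $c_p$ of these columns span the left kernel of (5), and none of them vanishes.

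Fix $k\in J_1=J\setminus J_0$. For a bijection $\pi:U\to J_0\cup\{k\}$, put $\mu_\pi=\prod_pw_{\pi(p)}p$. Expansion of the determinant gives

$$0=\sum_pc_p(w_kp)^\beta=\sum_\pi\pm\mu_\pi^\beta, \tag{7}$$

where the term of $p$ collects the bijections with $\pi(p)=k$.

Discard the zero terms on the right and split the rest into minimal vanishing subsums. Apply the unit equation theorem to the group generated by $-1$, the non-zero $\mu_\pi$ and their conjugates. It shows that the ratio of two terms of one such subsum lies in a finite set independent of $\beta$. That ratio has modulus $|\mu_\pi/\mu_\sigma|^{|\beta|}$, so $|\mu_\pi|=|\mu_\sigma|$ once $|\beta|$ is large. For such orders, the terms with any given value of $|\mu_\pi|$ sum to zero.

Link $p$ to $p'$ if $|\mu_\pi|=|\mu_\sigma|\ne0$ for some $\pi,\sigma$ with $\pi(p)=\sigma(p')=k$. Take the connected components as cells. Summing over the values of $|\mu_\pi|$ belonging to one cell proves (a).

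Rescaling the vectors multiplies all $\mu_\pi$ by the same factor, so it preserves the links. Solving $|\mu_\pi|^2=|\mu_\sigma|^2$ for $|w_kp|^2/|w_kp'|^2$ proves (b). ∎

By (6), every cell has at least two elements. A beam $k\in J_1$ *cuts* a non-empty set $D\subset U$ if one of its cells meets both $D$ and $U\setminus D$. Again by (6), **$D$ is hidden from the set of beams of $J_1$ that do not cut it.**

Let $V=\operatorname{span}U$ and $d=\dim V$, with dimensions taken over $\mathbb K$. For $k\in J_1$, let $N_k\subset V$ be spanned by

- the vectors $p\in U$ with $w_kp=0$, and
- the differences $p/(w_kp)-p'/(w_kp')$, for $p,p'$ in a common cell of $k$.

Vectors in one cell are non-zero multiples of one another modulo $N_k$. Put

$$e_k=\dim N_k,\qquad E=\sum_{k\in J_1}e_k,\qquad m_1=|J_1|.$$

**Lemma 3.** *For any scaling of its vectors, $U$ has transcendence degree at least $E$.*

*Proof.* Let $\tau$ be this degree. Let $F$ be the field generated by the real coordinates of $U$ and of the beams in $J_0$.

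Fix $k\in J_1$. For $p,p'$ in one cell, Lemma 2(b) shows that $w_k$ solves an equation $|wp|^2-s|wp'|^2=0$ with $s\in F$. Its differential at $w_k$ is

$$\delta\mapsto2|w_kp|^2\,\mathrm{Re}\Big[\delta\Big(\frac{p}{w_kp}-\frac{p'}{w_kp'}\Big)\Big].$$

The beam also solves $\mathrm{Re}(wp)=0$ whenever $w_kp=0$. Together, these equations have Jacobian rank at least $e_k$. Hence $w_k$ has transcendence degree at most $\nu r-e_k$ over $F$. Genericity now gives

$$\nu r|J|\le\tau+\nu r|J_0|+\sum_{k\in J_1}(\nu r-e_k),$$

that is, $E\le\tau$. ∎

### 3.2. An Entropy Inequality for Lines

Lemma 3 limits the size of the spaces $N_k$. The next lemma limits how often well-spread subspaces can make distinct lines coincide. It is a projective inequality of Brascamp–Lieb type. The change of inner product in its proof is standard in that theory [14], and the comparison of estimation errors follows the method of [15, 16].

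**Lemma 4.** *Let $R$ be a positive integer. Let finitely many subspaces $N_k$ of a finite-dimensional space over $\mathbb K$ satisfy*

$$\sum_k\dim(N_k\cap Z)<R\dim Z\quad\text{for every subspace }Z\neq0. \tag{8}$$

*Let $\Lambda$ be a set of $q$ lines through the origin. Say that $k$ pairs $\ell\in\Lambda$ if $\ell+N_k=\ell'+N_k$ for another $\ell'\in\Lambda$. Then, on average over $\ell$, at most $2R\log_2q$ indices pair $\ell$.*

*Proof.* We first choose an inner product. Identify the space with $\mathbb K^h$, and let the columns of $B_k$ be a basis of $N_k$. On Hermitian matrices $0\prec Q\preceq I$, consider

$$\Phi(Q)=\sum_k\log\det(B_k^HQB_k)-R\log\det Q.$$

We claim that $\Phi$ attains its minimum. Take a sequence of matrices with eigenvalues $\lambda_1\le\dots\le\lambda_h\le\lambda_{h+1}=1$ and $\lambda_1\to0$. Pass to a subsequence along which the orthonormal eigenbases converge. Let $Z_i$ be spanned by the first $i$ limit vectors.

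Let $I_k$ be the set of indices at which $\dim(N_k\cap Z_i)$ increases. In the limit basis, the minor of $B_k$ on the rows $I_k$ is non-zero. The Cauchy–Binet formula then gives $\det(B_k^HQB_k)\ge c\prod_{i\in I_k}\lambda_i$ eventually, with $c>0$. Summation by parts and (8) yield

$$\Phi(Q)\ge\sum_{i=1}^h\Big(Ri-\sum_k\dim(N_k\cap Z_i)\Big)\log\frac{\lambda_{i+1}}{\lambda_i}-O(1)\ge\log\frac1{\lambda_1}-O(1).$$

This proves the claim.

Use a minimizer $Q$ as the inner product, and let $P_k$ be the orthogonal projector onto $N_k$. For every vector $x$, the derivative of $\Phi$ along $Q^{1/2}(I-txx^H)Q^{1/2}$ is non-negative at $t=0^+$. This says that

$$\sum_kP_k\preceq RI. \tag{9}$$

Now let $\ell$ be uniform on $\Lambda$. Let $X$ be the orthogonal projector onto $\ell$, and put $F_k=\ell+N_k$. Let $Y_t=\sqrt t\,X+G$, where $G$ is an independent standard Gaussian vector in the real space of Hermitian matrices with the Frobenius norm. For a finitely valued input, the entropy in nats is half the integral of the minimum mean-square error over $t$ [15]. Thus

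$$H(X\mid F_k)=\tfrac12\int_0^\infty\mathrm E\,\|X-\mathrm E[X\mid Y_t,F_k]\|^2\,dt, \tag{10}$$

and the same formula without $F_k$ gives $H(X)$.

Suppose $\ell\ne\ell'$ and $\ell+N_k=\ell'+N_k$. The difference $\Delta$ of their projectors has eigenvalues $\pm\lambda$ on the plane $\ell+\ell'$ and vanishes on its orthogonal complement. That plane contains a non-zero vector of $N_k$. Therefore

$$\|\Delta\|^2=2\lambda^2\le2\|P_k\Delta\|^2.$$

Apply this to two conditionally independent copies of $X$ given $(Y_t,F_k)$. Since extra conditioning can only reduce mean-square error,

$$\mathrm E\|X-\mathrm E[X|Y_t,F_k]\|^2\le2\,\mathrm E\|P_k(X-\mathrm E[X|Y_t,F_k])\|^2\le2\,\mathrm E\|P_k(X-\mathrm E[X|Y_t])\|^2.$$

Summing over $k$ and using (9) and (10) gives $\sum_kH(X\mid F_k)\le2R\log q$. Finally, $H(X\mid F_k)$ is at least $\log2$ times the probability that $k$ pairs $\ell$. ∎

### 3.3. Blind Identification

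#### 3.3.1. General result

Put

$$f(u)=1300\,\big(u+r\log_2(2u)\big).$$

**Theorem 5.** *If a configuration $U$ is hidden from $J$, then $|J|\le f(|U|)$. Consequently, any $m>f(2n)$ generic beams identify the class of all mixtures (1).*

*Proof.* The second statement follows from the first and Lemma 1. Suppose the first is false, and take a counterexample with $u=|U|$ least.

At most $r-1$ generic beams annihilate a non-zero vector, so $u\ge2$ and $d\ge2$. Since $f$ is increasing, $U$ is minimally hidden, and Section 3.1 applies. We have $m_1\ge1000u$. By the choice of $u$,

$$\text{a non-empty }D\subsetneq U\text{ is left uncut by at most }f(|D|)\text{ beams of }J_1. \tag{11}$$

Write $\bar e=E/m_1$. For a subspace $Z\subset V$, the *groups modulo $Z$* are the classes of $U\setminus Z$ under proportionality in $V/Z$.

*Step 1: merging groups.* Suppose there are $q$ groups modulo $Z$, and at least half of them are each left uncut by at most $m_1/3$ beams.

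At most $m_1/3$ beams have $e_k>3\bar e$. Each of those groups is therefore cut by at least $m_1/3$ beams with $e_k\le3\bar e$. By averaging, one such beam $k$ cuts at least $q/6$ groups. Modulo $Z+N_k$, a cut group either vanishes or merges with another. Thus, by adding at most $3\bar e$ dimensions to $Z$, we reduce the number of groups to at most $11q/12$.

*Step 2: the bound $E\le68rd$.* If $q>16r$, at least half of the groups have size below $u/(8r)$. For such a group $D$,

$$f(|D|)\le2600\,r|D|\le325u\le m_1/3.$$

By (11), Step 1 applies. Starting from $Z_0=0$, we obtain subspaces $Z_0\subset\dots\subset Z_L$, possibly with $L=0$, such that

- $\dim(Z_{t+1}/Z_t)\le3\bar e$;
- there are at most $(11/12)^tu$ groups modulo $Z_t$;
- there are at most $16r$ groups modulo $Z_L$.

Choose a basis of $V$ adapted to this chain. Scale each $p\in U$ so that its last non-zero coordinate is $1$. Vectors in one group modulo $Z_t$ then have identical coordinates beyond $Z_t$. All coordinates of $U$ are therefore specified by at most

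$$3\bar e\sum_{t\ge0}(11/12)^tu+16rd=36u\bar e+16rd$$

scalars. The basis requires $rd$ more. Lemma 3 and $\nu\le2$ give $E\le34rd+72u\bar e$. Since $72u\bar e\le E/2$,

$$E\le68rd. \tag{12}$$

*Step 3: a smaller counterexample.* Put $R=137r$. Choose $Z\subset V$ of largest dimension subject to $\sum_k\dim(N_k\cap Z)\ge R\dim Z$; the zero subspace qualifies. By (12), $R\dim Z\le136r(d-1)$, so $\dim Z\le d-2$. There are thus $q\ge2$ groups modulo $Z$.

The images $\bar N_k$ in $V/Z$ satisfy (8). Indeed, for $Z'\supsetneq Z$,

$$\sum_k\dim(\bar N_k\cap Z'/Z)=\sum_k\big[\dim(N_k\cap Z')-\dim(N_k\cap Z)\big]<R\dim(Z'/Z).$$

Each group defines a line $\ell$ of $V/Z$. If $k$ cuts the group, then either $k$ pairs $\ell$ or $\ell\subset\bar N_k$. By (8), the second alternative occurs for fewer than $R$ beams.

By Lemma 4, one of the $\lceil q/2\rceil$ smallest groups, say $D$, is therefore cut by at most $4R\log_2q+R$ beams. Its size is at most $u/(\lfloor q/2\rfloor+1)$. Hence

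$$s:=\log_2(u/|D|)\ge\max\{1,\tfrac12\log_2q\},$$

and $D$ is cut by at most $9Rs=1233rs$ beams.

On the other hand,

$$f(u)-f(|D|)=1300(u-|D|+rs)\ge u+1233rs.$$

Since $m_1>f(u)-u$, more than $f(|D|)$ beams leave $D$ uncut. This contradicts (11). ∎

#### 3.3.2. Particular cases

The logarithm in Theorem 5 is caused by many columns crowding into a small subspace. The usual rank assumptions remove it.

**Theorem 6.** *Any $m\ge(14\nu+2)r$ generic beams identify the mixtures (1) with linearly independent columns. This is $16r$ beams over $\mathbb R$ and $30r$ over $\mathbb C$.*

*Proof.* Otherwise Lemma 1 provides a configuration $U$ that is minimally hidden from all $m$ beams and is a union of two independent sets. Thus $u\le2d\le2r$.

A given pair $\{p,p'\}$ is a cell for at most $2\nu r$ beams. Indeed, by (6) at one fixed order, all such beams satisfy $|wp|^2=|w(sp')|^2$ with the same $s>0$. This is a non-trivial polynomial equation over the field generated by the real coordinates of $p$ and $sp'$. That field has transcendence degree at most $2\nu r$, and the count in Lemma 3 applies.

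For $k,l\in J_1$, let $t_{kl}$ be the number of two-element cells common to $k$ and $l$. By the preceding paragraph,

$$\sum_{k,l}t_{kl}\le m_1\cdot\frac u2\cdot2\nu r. \tag{13}$$

Join two vectors of $U$ if they share a cell of $k$ or of $l$. Modulo $N_k+N_l$, each connected component spans at most one dimension. It spans none if it contains a vector annihilated by $w_k$ or $w_l$. Every other component is a common two-element cell or has at least three elements. Hence

$$\frac u2-e_k-e_l\le\dim\frac{V}{N_k+N_l}\le t_{kl}+\frac{u-2t_{kl}}3.$$

So $e_k+e_l\ge(u-2t_{kl})/6$. Summing over $k,l$ and using (13) gives $E\ge u(m_1-2\nu r)/12$.

Lemma 3 gives $E\le\nu ur$. Thus $m_1\le14\nu r$, and $m=m_1+u-1<(14\nu+2)r$, a contradiction. ∎

**Theorem 7.** *There is an absolute constant $C$ with the following property. For $1\le\rho\le n$, any $m\ge C(n+r\log(2\rho))$ generic beams identify the mixtures (1) whose columns can be split into at most $\rho$ independent sets.*

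If $n\ge r$ and any $r$ or fewer columns are independent, one may take $\rho=\lceil n/r\rceil$. Then $O(n)$ beams suffice.

*Proof.* If identification fails, there is a configuration $U$ minimally hidden from all $m$ beams, with $u\le2n$ and $u\le2\rho d$. It suffices to show that $m_1=O(n+r\log(2\rho))$. We may therefore assume $m_1\ge\max\{1000u,\,3f(8\rho)\}$.

By Theorem 5, the bound (11) holds for every non-empty $D\subset U$. Step 2 thus gives (12).

While there are more than $d/2$ groups, at least half have size at most $8\rho$, so Step 1 applies. Since $(11/12)^8<1/2$, at most $d/2$ groups remain after $L\le9\log_2(4\rho)$ steps from $Z=0$. The quotient then has dimension at most $d/2$, so $d/2\le3\bar eL$. Together with (12), this gives $m_1\le408rL$. ∎

*Power measurements.* Suppose the sources and noise are circular complex variables. The law of $|w_kz|^2$ then determines that of $w_kz$. Within this class, Theorems 5–7 need only the output power distributions, and no phase reference.

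*Finitely many orders.* Consider two real mixtures under the conditions of any of these theorems. For the union of their directions, some minor of (5) using all rows is non-zero at an even order. At even orders it is a sum of at most $(2n)!$ real exponentials. By Descartes' rule it vanishes at fewer than $(2n)!$ of them. It is therefore enough to match the marginal cumulants up to an order by which every source of both mixtures has $(2n)!$ non-zero even cumulants of order at least four.

## 4. LOWER BOUNDS

**Theorem 8.**

*(a) Any beams that identify all mixtures (1) satisfy $m>(r-1)(1+\lfloor\log_2n\rfloor)$.*

*(b) For $r\ge4$, no $4r-4$ generic beams identify the noiseless mixtures with invertible mixing matrix.*

*(c) Any identifying beams satisfy $m\ge n$, even for the class in which any $r$ or fewer columns are independent.*

*(d) Let $\mathbb K=\mathbb R$, and require only that the sources have finite moments up to a fixed order. Then any identifying beams satisfy $m\ge n(r-1)$. For $n=r$ this holds even with invertible mixing matrices.*

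The proof consists of four constructions.

*(a) Columns at the vertices of a cube*

We use the classical switching construction of discrete tomography [17]. Put $L=1+\lfloor\log_2n\rfloor$ and suppose $m\le(r-1)L$. Split the beams into $L$ sets of size at most $r-1$. Choose a non-zero vector $b_i$ annihilated by the $i$th set, scaled so that the $2^L$ subset sums are distinct.

For a generic vector $c$, the vectors $c+\sum_{i\in S}b_i$ are non-zero and pairwise non-proportional. Use those with $|S|$ even for one mixture and those with $|S|$ odd for the other. Each has $2^{L-1}\le n$ columns. Give all sources the same law.

Adding or removing $i$ matches the columns of the two mixtures and preserves their values under every beam of the $i$th set. All marginals therefore agree.

*(b) Invertible mixtures*

Take $L=4$ in the same construction. For generic beams, $b_1,\dots,b_4$ are independent. Consider the sixteen vectors $\pm b_1\pm b_2\pm b_3\pm b_4$.

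Up to an overall sign, those with an even number of minus signs form a basis of the span of the $b_i$. The odd ones form a second basis, with different directions. Complete both with the same $r-4$ columns, and use identically distributed symmetric sources. Reversing the sign of $b_i$ shows, as before, that all marginals agree.

*(c) One source concealed by $m$ others*

Suppose $m\le n-1$. Choose generic columns $p_0,\dots,p_m$ and put $v_{ik}=w_kp_i$, so that every $v_{ik}\ne0$. For each integer $a\ge1$, the vectors $(|v_{ik}|^{2a})_k$ with $1\le i\le m$ span the space generated by all vectors $(|w_kp|^{2a})_k$. Indeed, this imposes countably many non-empty Zariski-open conditions on the columns.

Let $x_0$ be uniform on the unit sphere of $\mathbb K$. Near zero, its log-characteristic function is a convergent series $\psi_0(t)=\sum_{a\ge1}c_{0a}|t|^{2a}$. For each $a$, solve

$$\sum_{i=0}^mc_{ia}|v_{ik}|^{2a}=0,\qquad k=1,\dots,m,$$

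for $c_{1a},\dots,c_{ma}$, using Cramer's rule on a largest non-zero minor. Each minor is a real combination of finitely many $a$th powers of positive numbers. Its non-zero values are thus bounded below in modulus by $\epsilon^a$ for some $\epsilon>0$. The $c_{ia}$ therefore grow at most exponentially. The series $\psi_i(t)=\sum_ac_{ia}|t|^{2a}$ converge near zero, and

$$\sum_{i=0}^m\psi_i(tv_{ik})=0\quad\text{for all }k\text{ and all small }t. \tag{14}$$

For $i\ge1$, multiply $\psi_i$ by a smooth radial cutoff equal to $1$ near zero. The result is the Fourier transform of a real, even Schwartz function of integral zero. Take its positive and negative parts as Lévy densities. They define compound Poisson laws with all moments, whose characteristic functions satisfy $\varphi_i^+/\varphi_i^-=e^{\psi_i}$ near zero.

Let $\chi$ be a smooth characteristic function with small compact support, such as the normalized self-convolution of a radial bump. Define two mixtures:

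- The first has $x_0$ on $p_0$, and a source with characteristic function $\chi\varphi_i^+$ on each $p_i$, $i\ge1$.
- The second has a source with characteristic function $\chi\varphi_i^-$ on each $p_i$, $i\ge1$.

All these sources are non-Gaussian with all moments. By (14), the marginal characteristic functions agree near zero. If the support of $\chi$ is small enough, both vanish elsewhere. Only the first mixture contains $p_0$.

*(d) Sources with finitely many moments*

The laws used here are of the type introduced by Linnik for identically distributed linear forms [3]. Take an integer $\alpha\equiv1\pmod4$, at least $5$ and larger than the prescribed moment order. We claim that $\exp(-t^2/2-\epsilon|t|^\alpha)$ is a characteristic function for small $\epsilon>0$.

Its inverse transform is the standard normal density plus

$$\frac\epsilon\pi\int_0^\infty e^{-t^2/2}\,\frac{e^{-\epsilon t^\alpha}-1}{\epsilon}\cos(tx)\,dt=\frac\epsilon\pi\Big(\alpha!\,|x|^{-\alpha-1}+O(|x|^{-\alpha-2})\Big).$$

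The expansion follows by repeated integration by parts and is uniform in $0<\epsilon\le1$. This term is positive outside a fixed interval and is $O(\epsilon)$ inside it, which proves the claim. The law is non-Gaussian and has all moments of order below $\alpha$.

Give every source this law. If $m<n(r-1)$, the continuous map

$$A\mapsto\Big(\sum_i|w_ka_i|^\alpha\Big)_{k\le m}$$

is not injective on any open set of matrices with $n$ unit columns. There are thus nearby matrices $A,A'$ with different column directions and the same image. They can be taken invertible when $n=r$.

Add noise of covariance $A'A'^T$ to the first mixture and noise of covariance $AA^T$ to the second. All marginal characteristic functions then agree. ∎

## 5. CONCLUSIONS

For non-Gaussian sources with all moments, combining cumulant orders reduces the number of scalar outputs needed for blind identification from order $nr$ to $\Theta(n+r\log n)$. For invertible mixtures the number is $\Theta(r)$. The outputs need not be observed together, and the result holds in real and complex mixtures with unknown Gaussian noise.

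These are identifiability theorems for the column directions. They provide neither an efficient algorithm nor a bound on the sample size, and their constants are not sharp. By (4), a linear number of beams forces the use of many orders, so the statistical cost may be high. That cost, and the exact trade-off between beams and orders, remain open.
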